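\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\fc}{\mathcal{F}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Fm}{F_{\max}}

\title{\textsc{The Onset of Preemption in a Dynkin Game\\ with Private Brownian Motions and a Deadline}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
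\maketitle

\begin{abstract}
We study a finite-horizon Dynkin game in which each of $n\ge2$ players privately observes an independent Brownian motion started below zero, and the first player to stop is paid his position. A player without rivals would never stop before the deadline, and we ask how early competition makes him stop. We show that in every Nash equilibrium, pure or mixed, symmetric or not, the probability that a given player stops by time $t$ is positive for all $t>0$ and equals $\exp\big(-(K^2/2+o(1))\,t^{-(3+2\sqrt2)}\big)$ as $t\downarrow0$. Such a stop occurs near the position $Kt^{-(1+\sqrt2)}$. The exponents depend on none of the parameters, and the constant $K>0$ is common to all players. When the players share a starting position that tends to $-\infty$, we find the lowest stopping position and the logarithm of the stopping probability explicitly, to leading order, on the whole time interval. Any non-zero drift destroys these exponents.
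\end{abstract}

\section{Introduction}

In a game of stopping, as introduced by Dynkin \cite{Dynkin}, several players decide when to end a stochastic process, and their payoffs depend on who acts first. If only the first mover is paid, one speaks of a \textit{preemption game}. The basic lesson of such games, going back to Fudenberg \& Tirole \cite{FT}, is that competition makes players act earlier than they would alone. Most of the literature concerns a process that everybody observes. For recent work on stopping games of this kind with many players, see Christensen \& Oli\'u \cite{CO} and Hobson \& Liu \cite{HL}.

Less is known when each player watches a process of his own. Zero-sum games with private observations are treated by Gensbittel \& Gr\"un \cite{GenGru} and by De Angelis, Merkulov \& Palczewski \cite{DMP}, and contests decided by rank by Seel \& Strack \cite{SS}. Hopenhayn \& Squintani \cite{HS} solve a preemption game whose private states are driven by Poisson arrivals. Gorno \& Iachan \cite{GI} study an investment race with privately observed stochastic payoffs. They construct stationary equilibria and describe the long-run intensity of competition. The related problem of a single agent who faces an exogenous random deadline is analyzed by Campbell, Gaitsgori, Groenewald \& Karatzas \cite{CGGK}.

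Our starting point is the game of Gaitsgori \& Groenewald \cite{GG}. There, the private processes are independent Brownian motions, nothing is discounted, and the first player to stop receives a function of his position. For two players, a linear reward and negative starting positions, they prove that no equilibrium has finite payoffs. They also suggest that a finite horizon should produce non-trivial equilibria.

The finite-horizon game with a linear reward has a peculiar feature. The reward is a martingale, so a player without rivals strictly prefers to wait until the deadline, just as one does not exercise an American call early on a stock without dividends (Merton \cite{Merton}). The only reason to stop early is the fear that a rival will, and the rival has no other reason either. This is an instance of the ``reciprocal fear'' described by Schelling \cite{Schelling}, and it raises the question of the present paper: \textit{when does the race begin?} There might be an initial truce, during which nobody stops because nobody else does. Or the fear might travel from the deadline all the way back to time zero, in which case one would like to know how much of it arrives.

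We answer this question for any number of players and any negative starting positions. There is no truce, but early stopping is far rarer than the Gaussian order $e^{-C/t}$ that a bounded threshold would give. In every equilibrium, the lowest position at which a player stops by time $t$ blows up like $t^{-(1+\sqrt2)}$, and the logarithm of the probability of stopping by time $t$ behaves like $-t^{-(3+2\sqrt2)}$. The leading constants are the same for all players, even if they start at different positions. When all players start at the same point far below zero, we obtain the leading order at all times in closed form. The formula changes at the fraction $\cos^2(\pi/8)$ of the horizon. To our knowledge, neither the question nor these exponents have appeared before.

We assume nothing about the form of an equilibrium. Strategies may be randomized and path-dependent, and their laws are not assumed to be continuous. For this reason we do not use free-boundary methods. We work instead with a monotone ``break-even level'', which we bound from above by an entropy argument and from below by an explicit subsolution.

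Section \ref{sec_model} sets up the game. Section \ref{sec_main} states the main theorem and explains where the exponents come from, and Section \ref{sec_proof} proves it. Section \ref{sec_ext} contains some ramifications, and shows that a positive drift creates a truce while a negative drift restores the Gaussian order. The lemmas used in the proof are collected in Section \ref{sec_tech}, and Section \ref{sec_future} lists some open questions.

\section{Model}\label{sec_model}

Fix an integer $n\ge2$, a horizon $T\in(0,\infty)$ and starting positions $x_1,\dots,x_n<0$. Let $W^{(1)},\dots,W^{(n)}$ be standard Brownian motions and let $\xi_1,\dots,\xi_n$ be uniform on $[0,1]$, all independent. Player $i$ observes $\xi_i$, which he may use to randomize, and the process
\[
X^{(i)}_t\coloneqq x_i+W^{(i)}_t .
\]
Let $(\fc^{(i)}_t)$ be the usual augmentation of the filtration generated by $\xi_i$ and $W^{(i)}$. The set $\mathcal T_i$ of his strategies consists of the stopping times of this filtration with values in $[0,T]\cup\{\infty\}$. The value $\infty$ means that he never stops, and we put $X^{(i)}_\infty\coloneqq0$.

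Given $(\tau_1,\dots,\tau_n)$, let $S\coloneqq\{j:\tau_j=\min_k\tau_k\}$. The expected payoff of player $i$ is
\[
J_i(\tau_1,\dots,\tau_n)\coloneqq\ex\Big[X^{(i)}_{\tau_i}\,\frac{\ind_{\{i\in S\}}}{|S|}\Big].
\]
For $n=2$ this is the payoff of \cite{GG} with the reward $f(x)=x$.

\begin{definition}
A vector $(\tau_1,\dots,\tau_n)\in\mathcal T_1\times\dots\times\mathcal T_n$ is a Nash equilibrium if no player $i$ can increase $J_i$ by replacing $\tau_i$ with another element of $\mathcal T_i$.
\end{definition}

We describe the behavior of player $i$ up to time $t\in[0,T]$ by the two quantities
\[
F_i(t)\coloneqq\pr(\tau_i\le t),\qquad
b_i(t)\coloneqq\sup\big\{y:\pr\big(\tau_i\le t,\ X^{(i)}_{\tau_i}<y\big)=0\big\}.
\]
Thus $b_i(t)$ is the lowest position at which he ever stops during $[0,t]$.

\section{Main results}\label{sec_main}

Throughout the paper,
\[
\alpha\coloneqq1+\sqrt2,\qquad \alpha^2=2\alpha+1=3+2\sqrt2,\qquad t_c\coloneqq\cos^2\frac\pi8=\frac{2+\sqrt2}{4},
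\]
and $p:(0,1]\to[1,\infty)$ is the continuous decreasing function
\begin{equation}\label{def_p}
p(t)\coloneqq
\begin{cases}
2t_c\,(t_c/t)^{\alpha}, & 0<t\le t_c,\\[1mm]
\dfrac{\sqrt t}{\sqrt t-\sqrt{1-t}}, & t_c\le t\le1 .
\end{cases}
\end{equation}

\begin{theorem}\label{main}
Consider the game of Section \ref{sec_model}, with $n\ge2$, $T<\infty$ and $x_1,\dots,x_n<0$.
\begin{enumerate}[label=\Roman*.]
\item A Nash equilibrium exists.

\item In every Nash equilibrium, $F_i(t)>0$ for all $i$ and all $t\in(0,T]$.

\item For every Nash equilibrium there is a constant $K\in(0,\infty)$ such that, for all $i$,
\[
\lim_{t\downarrow0}\,t^{1+\sqrt2}\,b_i(t)=K,\qquad
\lim_{t\downarrow0}\,t^{3+2\sqrt2}\,\log F_i(t)=-\frac{K^2}{2}.
\]
Moreover, conditionally on $\{\tau_i\le t\}$, we have $t^{1+\sqrt2}X^{(i)}_{\tau_i}\to K$ in probability as $t\downarrow0$.

\item Let $x_1=\dots=x_n=-L$. As $L\to\infty$ with $n$ and $T$ fixed,
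\[
b_i(t)+L=(1+o(1))\,L\,p(t/T),\qquad
\log F_i(t)=-(1+o(1))\,\frac{L^2p(t/T)^2}{2t},
\]
uniformly over $t\in(0,T]$, over the players and over all Nash equilibria. In particular, $K/L\to2\,t_c^{1+\alpha}\,T^\alpha$.
\end{enumerate}
\end{theorem}

Part I follows from standard tools and is included to show that the other parts are not vacuous. Our contribution lies in Parts II--IV.

As in \cite{GG}, each player's rivals act on him only through a discount function. Put
\[
G_i(t)\coloneqq\pr\Big(\min_{j\ne i}\tau_j\le t\Big),\qquad c_i(t)\coloneqq1-G_i(t),
\]
with $c_i(0-)\coloneqq1$, and note that
\begin{equation}\label{FG}
\max_{j\ne i}F_j\le G_i\le n\max_{j\ne i}F_j .
\end{equation}
By independence, $J_i=\ex[\tilde c_i(\tau_i)X^{(i)}_{\tau_i}]$, where $\tilde c_i(t)$ is the expected share of the reward obtained by stopping at time $t$. We have $c_i(t)\le\tilde c_i(t)\le c_i(t-)$, and the second inequality is strict when $G_i$ jumps at $t$.

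Let $B$ be a standard Brownian motion. With suprema taken over its stopping times $\rho\le T-t$, define
\begin{align}
V_i(t,y)&\coloneqq\sup_\rho\ex\big[c_i(t+\rho)(y+B_\rho)^+\big],\notag\\
Z_i(t,y)&\coloneqq V_i(t,y)-y=\sup_\rho\ex\big[(y+B_\rho)^--G_i(t+\rho)(y+B_\rho)^+\big].\label{def_Z}
\end{align}
The last expression weighs the benefit of waiting, which is the right to refuse a negative reward, against the risk of being preempted. Directly from the definitions, $Z_i$ is non-increasing in $t$, continuous in $y$, and satisfies
\begin{equation}\label{Z_bounds}
y^--G_i(t)\,y^+\le Z_i(t,y)\le y^-+\sqrt T,\qquad
Z_i(t,y+h)\le Z_i(t,y)-G_i(t)\,h\quad(h\ge0).
\end{equation}
Our central object is the \textit{break-even level}
\[
\beta_i(t)\coloneqq\sup\{y:Z_i(t,y)>0\}\in[0,\infty].
\]
It is non-increasing in $t$, and it is finite whenever $G_i(t)>0$. Furthermore,
\begin{equation}\label{Z_sign}
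Z_i(t,y)>0\ \text{ for }y<\beta_i(t),\qquad
Z_i(t,y)\le-G_i(t)\big(y-\beta_i(t)\big)\ \text{ for }y\ge\beta_i(t).
\end{equation}
We shall also use the notation
\[
a_i\coloneqq\beta_i-x_i,\qquad I_i\coloneqq\log(1/F_i),\qquad I\coloneqq\max_iI_i,\qquad \Fm\coloneqq\max_iF_i,\qquad\eps_0\coloneqq10^{-5}/n .
\]
Finally, let $g_*(u)\coloneqq-p'(u)=\alpha p(u)/u$ for $u<t_c$, and $g_*(u)\coloneqq2\alpha$ for $t_c\le u\le1$. This function is continuous. Since $2\alpha(1-t_c)=2t_c-1$, it satisfies
\begin{equation}\label{g_star}
\int_t^1g_*(u)\,du=p(t)-1,\qquad0<t\le t_c .
\end{equation}

\subsection{Outline and Intuition}

We first give a heuristic derivation of the exponents in a symmetric equilibrium. A player stops by time $t$ roughly when his Brownian motion has climbed the distance $a(t)$, so $I\approx a^2/(2t)$. At such a height, waiting pays only if the process falls back to zero without being stopped on the way. If the level $\beta$ is convex, the cheapest way to do so is to slide down along it, which has probability about $\exp(-\frac12\int_t^T a'(u)^2\,du)$. At break-even, this probability matches the risk $e^{-I(t)}$. Hence
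\[
-\frac{d}{dt}\,\frac{a^2}{2t}=\frac{(a')^2}{2},\qquad\text{that is,}\qquad\frac{t\,a'}{a}=-1\pm\sqrt2,
\]
and the decreasing solutions are the multiples of $t^{-\alpha}$.

Near the deadline, in the setting of Part IV, the cheapest way down is a straight line instead. The balance then reads $a^2/t=(a-L)^2/(T-t)$, which gives the second branch of \eqref{def_p}. That branch would blow up at $T/2$ and so predict a truce until half-time. It ceases to be valid before $t_cT$, because the straight line would then cross the level $\beta$.

\underline{For Part I}, we smooth out the ties, apply a fixed-point theorem, and show that no ties appear in the limit.

\underline{Part II} rests on two estimates. Lemma \ref{lem_entropy} bounds $\beta_i$ from above, by conditioning the process to come down and computing the entropy of the conditioned law. Lemma \ref{lem_twosided} shows that $I_i\approx a_i^2/(2t)$. This is the delicate point, since a player need not stop above $\beta_i$ at times when his rivals are idle. We show that a rise in one player's stopping probability forces a rise in everyone's, and that such rises occur in every short time interval. Together, the two estimates prevent $I$ from blowing up at a positive time.

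\underline{For Part III}, we combine these estimates with a weighted Cauchy--Schwarz inequality. This shows that $t^{\alpha^2}I(t)$ is essentially at most an average of its values at later times, and therefore converges as $t\downarrow0$. The limit is positive by Lemma \ref{lem_lower}, which bounds $\beta_i$ from below.

\underline{Part IV} follows from the same inequalities, whose errors are uniform in $L$.

\section{Proof of Theorem \ref{main}}\label{sec_proof}

By Brownian scaling we may take $T=1$. We write $\ell\coloneqq1+\max_i|x_i|$. The lemmas quoted below are proved in Section \ref{sec_tech}, which does not use the present section.

\subsection{Proof of I}\label{sub_I}

The treatment of ties follows an idea familiar from discontinuous games and auctions; see Simon \& Zame \cite{SZ} and Jackson \& Swinkels \cite{JS}.

Identify $\tau\in\mathcal T_i$ with the law of $(X^{(i)},\tau)$ on $C[0,1]\times([0,1]\cup\{\infty\})$, where $\infty$ is an isolated point. By the theorem of Baxter \& Chacon \cite{BC} on randomized stopping times, these laws form a convex set that is compact under weak convergence. The same is true of the closed subset $\mathcal K_i$ defined by $X^{(i)}_\tau\ge0$ a.s. For $k\ge1$, consider the game with strategy sets $\mathcal K_i$ and rewards
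\[
R^k_i\coloneqq X^{(i)}_{\tau_i}\prod_{j\ne i}\min\{1,\,k(\tau_j-\tau_i)^+\},
\]
where $R_i^k=0$ if $\tau_i=\infty$. These rewards are continuous and are dominated by $\max_{j,t}|X^{(j)}_t|$, whose law is fixed. So the expected rewards are jointly continuous, and they are affine in each strategy. A game with these properties on compact convex strategy sets has an equilibrium (Glicksberg \cite{Glick}), which we call $(\tau^k_1,\dots,\tau^k_n)$. Pass to a subsequence along which $\tau_i^k\to\tau_i\in\mathcal K_i$ for every $i$, and define $c_i$, $V_i$ and $S$ from the limit.

For $\sigma\in\mathcal K_i$ and $k\ge k_0$, the equilibrium payoff $v_i^k$ of player $i$ satisfies
\[
v_i^k\ge\ex\Big[X^{(i)}_\sigma\prod_{j\neq i}\min\{1,k_0(\tau^k_j-\sigma)^+\}\Big].
\]
Let $k\to\infty$, then $k_0\to\infty$, and optimize over $\sigma$. This gives $\liminf_kv_i^k\ge V_i(0,x_i)$. On the other hand, at most one $R_i^k$ is non-zero, and it belongs to the first player to stop. So $\sum_iR^k_i$ is at most the largest position among those who stop first, which is an upper semicontinuous function of the paths and stopping times. Consequently,
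\[
\sum_iV_i(0,x_i)\le\ex\Big[\max_{i\in S}X^{(i)}_{\tau_i}\Big]\le\ex\Big[\sum_{i\in S}X^{(i)}_{\tau_i}\Big]
=\sum_i\ex\big[c_i(\tau_i-)X^{(i)}_{\tau_i}\big]\le\sum_iV_i(0,x_i),
\]
where the last inequality holds term by term by Lemma \ref{lem_basic}(a). Hence equality holds throughout. Thus $\ex[c_i(\tau_i-)X^{(i)}_{\tau_i}]=V_i(0,x_i)$ for each $i$, and almost surely at most one member of $S$ has a positive position.

Since nobody stops below zero, $c_i(1)>0$. If the event $\{\tau_i<1,\ X^{(i)}_{\tau_i}=0\}$ had positive probability, waiting until time $1$ on this event would raise $\ex[c_i(\tau_i-)(X^{(i)}_{\tau_i})^+]$ above $V_i(0,x_i)$, contrary to Lemma \ref{lem_basic}(a). So $X^{(i)}_{\tau_i}>0$ a.s.\ on $\{\tau_i\le1\}$, and $|S|=1$ whenever somebody stops. It follows that $J_i=V_i(0,x_i)$. By Lemma \ref{lem_basic}(a), no deviation yields more. \qed

\subsection{Proof of II}

Fix an equilibrium. By Lemma \ref{lem_basic}(b), $\Fm(1)>0$. Let $t_0\coloneqq\inf\{t:\Fm(t)>0\}$.

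\underline{Step 1:} If $\Fm(t)>0$, then $F_i(t-)>0$ for all $i$. Indeed, suppose that $F_k(t)>0$. Nobody stops at time zero, so $G_i(r)\to0$ as $r\downarrow0$ for every $i$. For $i\ne k$ we have $G_i(t)>0$, and Lemma \ref{lem_forced}(c), applied with a small $r$, gives $F_i(t-)>0$. Then $G_k(t)>0$ as well, and the same lemma gives $F_k(t-)>0$.

It remains to show that $t_0=0$. Suppose that $t_0>0$. By Step 1, $\Fm(t_0)=0$, so $t_0<1$. Moreover, $I$ is finite on $(t_0,1]$, and $I(t)\to\infty$ as $t\downarrow t_0$ by right-continuity.

\underline{Step 2:} We claim that $\beta_i(t)\to\infty$ as $t\downarrow t_0$, for every $i$. Otherwise, $\beta_i\le y$ on $(t_0,1]$ for some finite $y\ge\eps_0^{-2}$. For each $t>t_0$ there is an $r\in(t_0,t)$ with $G_i(t)>(8/\eps_0)G_i(r)$. Lemma \ref{lem_forced}(b) then gives $F_i(t)\ge\exp(-(y-x_i)^2/t_0)$, which is impossible for $t$ close to $t_0$.

\underline{Step 3:} Lemma \ref{lem_twosided} therefore applies with $\eps=\eps_0$ at all $t>t_0$ close enough to $t_0$, and gives $t_0I(t)\le\max_ia_i(t)^2$. Put $s\coloneqq\min\{1,9t_0/8\}$. We use Lemma \ref{lem_entropy}, the bound $\log(1/G_i)\le I$, and the Cauchy--Schwarz inequality on $[t,s]$ and on $[s,1]$. For such $t<s$, we obtain
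\[
\sqrt{t_0I(t)}\le\ell+\sqrt{(s-t)(2I(t)+2)}+\sqrt{2I(s)+2}
\le\ell+\tfrac12\sqrt{t_0(I(t)+1)}+\sqrt{2I(s)+2}.
\]
Thus $I(t)$ stays bounded as $t\downarrow t_0$, a contradiction. \qed

\subsection{Proof of III}\label{sub_III}

Fix an equilibrium. By Part II, the functions
\[
\Phi_i(t)\coloneqq\frac{2tI_i(t)}{p(t)^2},\qquad\Phi\coloneqq\max_i\Phi_i
\]
are locally bounded on $(0,1]$. For $t\le t_c$ we introduce the weighted average
\begin{equation}\label{def_A}
A(t)\coloneqq\frac1{p(t)}\Big((\ell^2+1)\,p(t_c)+\int_t^{t_c}\Phi(u)\,g_*(u)\,du\Big).
\end{equation}
It is positive and locally Lipschitz, and $A'(t)=(\alpha/t)(A(t)-\Phi(t))$ almost everywhere.

\underline{Step 1: An averaging inequality.} Let $t\le t_c$ and $j\ne i$. Let $g$ be admissible for player $i$ in Lemma \ref{lem_entropy}. Since $G_i\ge F_j$,
\[
H(u)\coloneqq\int_u^1g^2\le2+\Phi_j(u)\,\frac{p(u)^2}{u},\qquad t\le u\le1 .
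\]
On $(0,t_c)$ we have
\[
\frac{p^2}{u\,g_*}=\frac p\alpha,\qquad\frac{p^2}{u}\Big(\frac1{g_*}\Big)'=\frac{\alpha+1}{\alpha^2}\,g_*=\Big(1-\frac1\alpha\Big)g_*,
\]
and $g_*$ is constant on $[t_c,1]$. Integration by parts therefore gives
\[
\int_t^1\frac{g^2}{g_*}=\frac{H(t)}{g_*(t)}+\int_t^{t_c}H\cdot\Big(\frac1{g_*}\Big)'
\le1+\frac{p(t)}{\alpha}\,\Phi_j(t)+\Big(1-\frac1\alpha\Big)\int_t^{t_c}\Phi\,g_* .
\]
By the Cauchy--Schwarz inequality and \eqref{g_star},
\[
\Big(\ell+\int_t^1g\Big)^2\le p(t)\Big(\ell^2+\int_t^1\frac{g^2}{g_*}\Big).
\]
Since $(1-1/\alpha)\,p(t_c)=1$, Lemma \ref{lem_entropy} now yields
\[
\frac{a_i(t)^2}{p(t)^2}\le\frac1\alpha\,\Phi_j(t)+\Big(1-\frac1\alpha\Big)A(t).
\]
If the hypotheses of Lemma \ref{lem_twosided} hold at $t$ with some $\eps\le\eps_0$, we conclude that
\begin{equation}\label{averaging}
\Phi_i(t)\le\frac1\alpha\,\Phi_j(t)+\Big(1-\frac1\alpha\Big)A(t)+18\sqrt\eps\,\Phi(t)\qquad\text{for all }j\ne i .
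\end{equation}
Taking the maximum over $i$ and rearranging, we get
\begin{equation}\label{Phi_A}
\Phi(t)\le(1+40\sqrt\eps)\,A(t).
\end{equation}
Suppose that these hypotheses hold on a whole interval $(0,s]\subseteq(0,t_c]$ with $\eps=\delta t$, for a constant $\delta$. Then $(\log A)'\ge-100\sqrt{\delta/t}$ a.e.\ there, so
\begin{equation}\label{monotone}
t\longmapsto\log A(t)+200\sqrt{\delta t}\quad\text{is non-decreasing on }(0,s].
\end{equation}

\underline{Step 2: A lower bound.} Rescale the game by passing to the processes $X^{(i)}_{st}/\sqrt s$. For small $s$, the new game has horizon $1/s\ge1$ and starting positions as negative as we please. Lemma \ref{lem_lower} with $\eta=1/2$ then provides a $\kappa>0$ such that, for all $i$ and all small $t$,
\begin{equation}\label{a_priori}
\beta_i(t)\ge\kappa t^{-\alpha},\qquad\text{and hence}\qquad I_i(t)\ge\tfrac12\kappa^2t^{-\alpha^2}
\end{equation}
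by \eqref{sandwich}. As $\alpha>2$, the hypotheses of Lemma \ref{lem_twosided} hold with $\eps=t$ for all small $t$.

\underline{Step 3: Convergence.} By \eqref{monotone}, $A(t)$ has a finite limit $\lambda$ as $t\downarrow0$. By \eqref{Phi_A} we have $\limsup_{t\downarrow0}\Phi(t)\le\lambda$, and \eqref{a_priori} then shows that $\lambda>0$.

Suppose that $\Phi(t)\le\lambda-2\eta$ for some $\eta>0$ along a sequence $t\downarrow0$. On $(0,t_c]$, the function $\Phi(u)$ is a constant multiple of $u^{\alpha^2}I(u)$, and $I$ is non-increasing. So there is a fixed $\theta>1$ such that $\Phi\le\lambda-\eta$ on $[t,\theta t]$ along this sequence. By \eqref{def_A},
\[
A(t)\le\theta^{-\alpha}A(\theta t)+(1-\theta^{-\alpha})(\lambda-\eta),
\]
which contradicts $A\to\lambda$. Thus $\Phi(t)\to\lambda$.

Now apply \eqref{averaging} with an index $i$ at which $\Phi_i(t)=\Phi(t)$. It gives $\Phi_j(t)\ge\lambda-o(1)$ for every other $j$. Hence $\Phi_j(t)\to\lambda$ for all $j$. By Lemma \ref{lem_twosided} and \eqref{sandwich}, both $a_j/p$ and $(b_j-x_j)/p$ tend to $\sqrt\lambda$. This proves the two limits in Part III, with $K=2t_c^{1+\alpha}\sqrt\lambda$.

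Finally, $X^{(i)}_{\tau_i}\ge b_i(t)$ a.s.\ on $\{\tau_i\le t\}$, while for each $\eta>0$ the reflection principle gives
\[
\pr\big(\tau_i\le t,\ X^{(i)}_{\tau_i}\ge(K+\eta)t^{-\alpha}\big)\le\exp\big(-\tfrac12(K+\eta)^2t^{-\alpha^2}\big)=o(F_i(t)).
\]
This proves the last assertion. \qed

\subsection{Proof of IV}

All estimates in this proof are uniform over equilibria. By Lemma \ref{lem_lower} and \eqref{sandwich},
\[
(1-o(1))\,L\,p(t)\le a_i(t)\le b_i(t)+L\le\sqrt{2tI_i(t)}\le p(t)\sqrt{\Phi(t)}
\]
uniformly in $t\in(0,1]$. So it suffices to prove that $\sup_t\Phi(t)\le(1+o(1))L^2$.

Fix $s\in[t_c,1)$. Since $p(s)>1$, the lower bound above provides a $\kappa=\kappa(s)>0$ such that, for large $L$ and all $t\le s$,
\[
\beta_i(t)\ge\kappa Lt^{-\alpha},\qquad I_i(t)\ge\frac{L^2}{2}+\frac{\kappa L^2}{t}.
\]
Also, $\Fm(1)\ge\pr(B_1>L)\ge e^{-L^2/2}/(3L)$ for large $L$, by Lemma \ref{lem_basic}(b). Hence, for large $L$, the hypotheses of Lemma \ref{lem_twosided} hold at every $t\le s$ with $\eps=L^{-1/4}t$.

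For $t\le t_c$, the relations \eqref{Phi_A} and \eqref{monotone} with $\delta=L^{-1/4}$ now give
\[
\Phi(t)\le(1+40L^{-1/8})\,e^{200L^{-1/8}}A(t_c)=(1+o(1))L^2,
\]
because $A(t_c)=(L+1)^2+1$. At the time $s$, Lemmas \ref{lem_twosided} and \ref{lem_entropy} give
\[
(1-o(1))\sqrt{2sI(s)}\le\max_ia_i(s)\le L+1+\sqrt{(1-s)(2I(s)+2)} .
\]
As $s>1/2$ and $I(s)<\infty$, this rearranges to $\sqrt{2sI(s)}\le(1+o(1))Lp(s)$. The last bound holds for every fixed $s\in[t_c,1)$. Since $I$ is non-increasing and $p$ is continuous and positive, it holds uniformly on $[t_c,1]$. The limit of $K/L$ follows by letting $t\downarrow0$. This completes the proof of Theorem \ref{main}. \qed

\section{Ramifications and Extensions}\label{sec_ext}

\subsection{Ramifications of Theorem \ref{main}}

\begin{remark}
The probability that the game ends by time $t$ lies between $\Fm(t)$ and $n\Fm(t)$. So it has the same logarithmic asymptotics as the $F_i(t)$ in Parts III and IV. The theorem also covers increasing affine rewards and constant volatilities that differ between players, provided that every initial reward is negative. Indeed, dividing a player's reward process by its volatility does not change his preferences.
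\end{remark}

\begin{remark}
Randomization is not needed in Part I. The equilibrium property depends only on the laws of the pairs $(\tau_i,X^{(i)}_{\tau_i})$, and $\tau_i$ is at least the hitting time $\sigma$ of zero by $X^{(i)}$. Given $\sigma$, the variable $X^{(i)}_{\sigma/2}$ has a continuous law. It can therefore be transformed into a uniform variable that is independent of $\sigma$ and known at time $\sigma$. From this variable the player can simulate $\xi_i$ and a path up to time $\sigma$, with the correct conditional law given $\sigma$. He then continues the simulated path by his true path and applies the rule $\tau_i$. This is a pure strategy with the same law of $(\tau_i,X^{(i)}_{\tau_i})$.
\end{remark}

\subsection{Brownian Motions with Drift}

The exponents of Theorem \ref{main} belong to a critical case, which separates two simpler regimes.

\begin{proposition}\label{prop_drift}
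In the game of Section \ref{sec_model}, replace $X^{(i)}_t$ by $x_i+\mu t+W^{(i)}_t$. A Nash equilibrium exists, and every Nash equilibrium has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\mu>0$, there is a $t_0>0$ such that $F_i(t_0)=0$ for all $i$.
\item If $\mu<0$, then for all $i$,
\[
\frac{x_i^2}{2}\le\liminf_{t\downarrow0}tI_i(t)\le\limsup_{t\downarrow0}tI_i(t)\le\frac12\Big(\frac1{2|\mu|}-x_i\Big)^2 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Include the drift in the definition of $V_i$. The proofs of Lemma \ref{lem_basic}(a)--(d) and of Part I do not use the martingale property of $X^{(i)}$, so they remain valid. In particular, nobody stops before his process reaches zero. This gives the first inequality in (b), and also $\Fm(t)=o(t^2)$ as $t\downarrow0$.

(a) Let $0<\delta<t\le T$. On $\{\tau_i\le t-\delta\}$, stopping pays at most $X^{(i)}_{\tau_i}$. Waiting a further time $\delta$, and then stopping if the position is positive, pays at least $c_i(t)(X^{(i)}_{\tau_i}+\mu\delta)$. Hence $G_i(t)X^{(i)}_{\tau_i}\ge c_i(T)\mu\delta$ on this event. Chebyshev's inequality and \eqref{FG} give
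\[
\Fm(t-\delta)\le C\,\delta^{-2}\Fm(t)^2,
\]
with $C$ independent of $t$ and $\delta$. We iterate this in the manner of De Giorgi. Choose $t$ with $\Fm(t)\le t^2/(64C)$ and put $t_k\coloneqq(1+2^{-k})t/2$. By induction, $\Fm(t_k)\le4^{-k}\Fm(t)$, so $\Fm(t/2)=0$.

(b) Put $y_*\coloneqq1/(2|\mu|)$. Let $v(y)\coloneqq y_*e^{y/y_*-1}$ for $y\le y_*$ and $v(y)\coloneqq y$ for $y\ge y_*$. Then $v$ is $C^1$, $v(y)\ge y^+$, and $\frac12v''+\mu v'=\mu\ind_{\{y>y_*\}}$ away from $y_*$. Let $t<T$. On $\{\tau_i>t,\ X^{(i)}_t>y_*\}$, It\^o's formula shows that the conditional payoff of player $i$ is at most
\[
c_i(t)\,\ex\big[v(X^{(i)}_{\tau_i\wedge T})\,\big|\,\fc^{(i)}_t\big]<c_i(t)X^{(i)}_t .
\]
By Lemma \ref{lem_basic}(d), this event is null. Thus $F_i(t)\ge\pr(X^{(i)}_t>y_*)$, which gives the last inequality in (b).
\end{proof}

\section{Technical results}\label{sec_tech}

We now prove the six lemmas used above. When only one player is involved, we drop his index. Except in Lemma \ref{lem_basic}(a), the strategies $(\tau_1,\dots,\tau_n)$ form a Nash equilibrium. The first lemma collects elementary facts; its part (b) is the analogue of an observation in \cite[Section 4.3]{GG}.

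\begin{lemma}\label{lem_basic}
Let $T\in(0,\infty)$ and $t\in[0,T]$.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary strategies of the rivals and every $\sigma\in\mathcal T$, we have $\ex[c(\sigma-)X_\sigma^+\,|\,\fc_t]\le V(t,X_t)$ on $\{\sigma>t\}$. In particular, $\ex[c(\sigma-)X_\sigma^+]\le V(0,x)$.
\item We have $c(T)>0$, $F(T)\ge\pr(X_T>0)$, and $X_\tau>0$ a.s.\ on $\{\tau\le T\}$.
\item The functions $F$ and $G$ have no common jump.
\item On $\{\tau>t\}$ we have $\ex[\tilde c(\tau)X_\tau\,|\,\fc_t]\ge c(t)X_t$.
\item For $t>0$ and every player $i$,
\begin{equation}\label{sandwich}
a_i(t)\le b_i(t)-x_i\le\sqrt{2tI_i(t)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All martingales of the player's filtration are continuous, so $\sigma$ is predictable. Let $\sigma_k\uparrow\sigma$ be an announcing sequence, and put $\rho_k\coloneqq(\sigma_k\vee t)\wedge T$. By the Markov property, $\ex[c(\rho_k)X^+_{\rho_k}|\fc_t]\le V(t,X_t)$. On $\{t<\sigma\le T\}$ we have $c(\rho_k)\ge c(\sigma-)$ and $X_{\rho_k}\to X_\sigma$, so Fatou's lemma gives the first claim. The second follows because $X_0^+=0$ and $V\ge0$.

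(b) Nobody receives a negative reward with positive probability, since he could refrain from stopping instead. So nobody stops on the event that all $n$ processes stay negative on $[0,T]$, and therefore $c(T)>0$. It follows that on $\{\tau<T,\ X_\tau\le0\}$ it would be strictly better to wait until $T$ and stop if $X_T>0$. It also follows that on $\{\tau\ge T\}$ the player stops at $T$ exactly when $X_T>0$, up to a null set.

(c) By optimality and (a), $\ex[\tilde c(\tau)X_\tau]\ge V(0,x)\ge\ex[c(\tau-)X_\tau]$. By (b), this forces $\tilde c(\tau)=c(\tau-)$ a.s.\ on $\{\tau\le T\}$. So $\tau$ has no atom at a jump of $G$.

(d) Otherwise, the player would gain by stopping at $t$ on the event where the inequality fails.

(e) Let $y<\beta(t)$, and choose $\rho\le T-t$ with $\ex[c(t+\rho)(y+B_\rho)^+]>y$. On $\{\tau\le t,\ X_\tau\le y\}$, let the player apply the rule $\rho$ to his increments after $\tau$, and then stop if his position is positive. If $X_\tau=y'$, this pays at least
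\[
\ex[c(t+\rho)(y'+B_\rho)^+]>y-(y-y')=y',
\]
whereas stopping at $\tau$ pays at most $y'$. So the event is null, and $b(t)\ge\beta(t)$. Finally, the reflection principle gives $F(t)\le\pr(\max_{[0,t]}X\ge b(t))\le\exp(-(b(t)-x)^2/(2t))$.
\end{proof}

The next lemma uses the entropy formula of F\"ollmer \cite{Follmer}, which we recall. Let $Y$ be a Brownian motion on $[t,1]$ with a fixed starting point and its natural filtration. Let $\qr\ll\pr$ have finite relative entropy and density process $D$. Then there is an adapted process $\theta$ such that $Y+\int_t^\cdot\theta_u\,du$ is a $\qr$-Brownian motion and
\begin{equation}\label{follmer}
\ex_\qr\Big[\log\frac{D_1}{D_u}\Big]=\frac12\,\ex_\qr\int_u^1\theta_r^2\,dr,\qquad t\le u\le1 .
\end{equation}

\begin{lemma}\label{lem_entropy}
Let $T=1$ and $G(t)>0$. Call a measurable function $g:[t,1]\to[0,\infty)$ admissible if $\int_u^1g^2\le2\log(2/G(u))$ for all $u\in[t,1]$. Then
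\[
\beta(t)\le1+\sup\Big\{\int_t^1g:\ g\text{ admissible}\Big\}.
\]
\end{lemma}

\begin{proof}
Let $1<y<\beta(t)$, and let $Y$ be a Brownian motion with $Y_t=y$. By \eqref{def_Z}, there is a stopping time $\rho\in[t,1]$ with $\ex[Y_\rho^-]>\ex[G(\rho)Y_\rho^+]$. Let $\sigma$ be the hitting time of the level $1$, and put $E\coloneqq\{\sigma\le\rho\}$. On $E^c$ we have $Y_\rho>1$. Since $Y^-$ is a submartingale, the strong Markov property at $\sigma$ gives $\ex[Y^-_\rho]\le\ex[Y_1^-\ind_E]\le\pr(E)$. Therefore
\begin{equation}\label{odds}
\pr(E)>\ex[G(\rho)\ind_{E^c}]\ge G(u)\,\pr(E^c\cap\{\rho>u\}),\qquad t\le u\le1 .
\end{equation}
Let $\qr\coloneqq\pr(\,\cdot\,|E)$, and let $\Pi_u$ be the conditional $\pr$-probability of $E$ given the path up to time $u$. On $E^c\cap\{\rho\le u\}$ we have $\Pi_u=0$. So \eqref{odds} yields
\[
\ex_\qr\Big[\frac1{\Pi_u}\Big]=\frac{\pr(\Pi_u>0)}{\pr(E)}\le1+\frac1{G(u)}\le\frac2{G(u)} .
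\]
Under $\qr$ we have $D_1/D_u=1/\Pi_u$. By \eqref{follmer} and Jensen's inequality, the function $g(u)\coloneqq(\ex_\qr\theta_u^2)^{1/2}$, which is finite a.e., is admissible. Since $\sigma\le1$ holds $\qr$-a.s., optional sampling gives
\[
y-1=\ex_\qr\int_t^\sigma\theta_u\,du\le\int_t^1g .\qedhere
\]
\end{proof}

We next show that a sharp rise in the risk of preemption forces a player to stop if he is slightly above the break-even level.

\begin{lemma}\label{lem_forced}
Let $T=1$, $0<r<t\le1$ and $0<\eps\le\eps_0$, and suppose that $G(t)>(8/\eps)\,G(r)$. For a real number $y\ge\eps^{-2}$, put
\[
P(y)\coloneqq\exp\Big(-\frac{(1+3\eps)^2(y-x)^2}{2r}\Big).
\]
\begin{enumerate}[label=(\alph*)]
\item If $y\ge\beta(t)+\sqrt{2(t-r)\log(1/G(t))}$, then $F(t)\ge P(y)$.
\item If $y\ge\beta(r)$, then $F(t-)\ge P(y)$.
\item In all cases, $F(t-)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta\coloneqq t-r$. In both (a) and (b) we have $y\ge\beta(t)$, and we claim that
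\begin{equation}\label{gain}
\ex\big[Z(t,y+B_\Delta)^+\big]\le2y\,G(t).
\end{equation}
In case (a), by \eqref{Z_bounds} and \eqref{Z_sign}, the left-hand side is at most
\[
\pr(y+B_\Delta<\beta(t))+\ex[(y+B_\Delta)^-]\le2e^{-(y-\beta(t))^2/(2\Delta)}\le2G(t).
\]
In case (b), waiting from $r$ until $t$ shows that $\ex[V(t,y+B_\Delta)]\le V(r,y)\le y$. So $Z(t,y+B_\Delta)$ has non-positive mean. By \eqref{Z_bounds}, the left-hand side of \eqref{gain} is then at most $\ex[Z(t,y+B_\Delta)^-]\le G(t)(y+1)$. This proves the claim.

Put $d\coloneqq\eps y\ge1/\eps$ and $E\coloneqq\{y+2d\le X_r\le y+3d\}$. We work on $E\cap\{\tau>r\}$. The payoff $\tilde c(\tau)X_\tau$ is at most $X_\tau$ on $\{\tau\le t\}$. On $\{\tau>t\}$, its conditional expectation given $\fc_t$ is at most $X_t+Z(t,X_t)$, by Lemma \ref{lem_basic}(a). Since $\ex[X_{\tau\wedge t}|\fc_r]=X_r\le 2y$, Lemma \ref{lem_basic}(d) and \eqref{Z_sign} give
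\begin{align*}
-2y\,G(r)\le-G(r)X_r&\le\ex\big[Z(t,X_t)\ind_{\{\tau>t\}}\,\big|\,\fc_r\big]\\
&\le\ex\big[Z(t,X_t)^+\,\big|\,\fc_r\big]-G(t)\,d\;\pr\big(\tau>t,\ X_t\ge y+d\,\big|\,\fc_r\big).
\end{align*}
The function $Z(t,\cdot)^+$ vanishes on $[y,\infty)$, and $(X_r-z)^2\ge(y-z)^2+4d^2$ for $z\le y$. Comparing Gaussian densities and using \eqref{gain}, we get $\ex[Z(t,X_t)^+|\fc_r]\le2y\,G(t)e^{-2d^2}$. Also, $\pr(X_t<y+d\,|\,\fc_r)\le e^{-d^2/2}$. Altogether,
\[
\pr(\tau>t\,|\,\fc_r)\le\frac{2G(r)}{\eps\,G(t)}+\frac2\eps\,e^{-2d^2}+e^{-d^2/2}\le\frac12 .
\]
On $E\cap\{\tau\le r\}$ this bound is trivial. Hence, as $x<0$,
\[
F(t)\ge\frac{\pr(E)}2\ge\frac{d}{2\sqrt{2\pi}}\exp\Big(-\frac{(y+3d-x)^2}{2r}\Big)\ge P(y).
\]
This proves (a). It also proves (b) with $F(t)$ in place of $F(t-)$, and likewise (c), since (a) applies to all large $y$.

If $G$ jumps at $t$, then $F(t-)=F(t)$ by Lemma \ref{lem_basic}(c). Otherwise, the hypothesis on $G$ still holds with $t$ replaced by a slightly smaller time, and we apply what we have proved at that time.
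\end{proof}

The following lemma is an approximate converse of \eqref{sandwich}.

\begin{lemma}\label{lem_twosided}
Let $T=1$, $t\in(0,1]$ and $0<\eps\le\eps_0$. Suppose that $\beta_i(t)\ge\eps^{-2}$ for all $i$, and that $0<\Fm(t)\le\eps^2\Fm(1)$. Then $I(t)<\infty$ and
\[
2tI_i(t)\le a_i(t)^2+36\sqrt\eps\;tI(t)\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Put $M\coloneqq8/\eps$, $N\coloneqq\eps^{-2}$ and $q\coloneqq1/(1+9\eps)$, and note that $nM<N$. In the first two steps, $r$ and $u$ are any times with $0<r\le t$ and $r<u\le1$.

\underline{Step 1:} \textit{If $G_i(u)>MG_i(r)$, then $F_i(u-)>N^2F_i(qr)$.}

If $\beta_i(r)=\infty$, then $F_i(qr)=0$ by \eqref{sandwich}, and the claim is Lemma \ref{lem_forced}(c). Otherwise, we apply Lemma \ref{lem_forced}(b) with $y=\beta_i(r)\ge\eps^{-2}$, and \eqref{sandwich} with $a_i(qr)\ge a_i(r)$. This gives
\[
F_i(u-)\ge\exp\Big(-\frac{(1+7\eps)a_i(r)^2}{2r}\Big),\qquad F_i(qr)\le\exp\Big(-\frac{(1+9\eps)a_i(r)^2}{2r}\Big).
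\]
The ratio of the two bounds is at least $\exp(\eps^{-3})>N^2$.

\underline{Step 2:} \textit{If $\Fm(u)\ge N\Fm(r)$ and $\Fm(u)>0$, then $F_i(u-)>N^2F_i(q^2r)$ for all $i$.}

Choose $k$ with $F_k(u)=\Fm(u)$. For $i\ne k$, \eqref{FG} gives $G_i(u)\ge\Fm(u)>MG_i(r)$. So $F_i(u-)>N^2F_i(qr)$ by Step 1. These inequalities and \eqref{FG} imply $G_k(u)>MG_k(qr)$. Step 1, with $qr$ in place of $r$, then gives the claim for player $k$.

\underline{Step 3:} Let $u$ be the first time at which $\Fm\ge N\Fm(t)$. By hypothesis, $t<u\le1$. Step 2 for the pair of times $(t,u)$ gives
\[
N\Fm(t)\ge\Fm(u-)>N^2\Fm(q^2t).
\]
We may therefore apply Step 2 to the pair $(q^2t,t)$, and obtain $F_i(t)>N^2F_i(q^4t)$ for all $i$. Thus $I(t)<\infty$, and $G_i(t)>MG_i(q^4t)$ for all $i$.

\underline{Step 4:} Put $r\coloneqq q^4t$ and $R\coloneqq\sqrt{2tI(t)}$. Then $t-r\le36\eps t$ and $\log(1/G_i(t))\le I(t)$. So Lemma \ref{lem_forced}(a) applies with $y=\beta_i(t)+6\sqrt\eps R$. Using $a_i(t)\le R$, we find
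\[
\sqrt{2tI_i(t)}\le(1+3\eps)(1+9\eps)^2\big(a_i(t)+6\sqrt\eps R\big)\le a_i(t)+9\sqrt\eps R .
\]
Since $a_i(t)\le\sqrt{2tI_i(t)}\le R$, it follows that $2tI_i(t)-a_i(t)^2\le18\sqrt\eps R^2$.
\end{proof}

For the lower bound on $\beta$, we let the player wait as long as his process remains in a thin tube that descends to zero. Estimates for Brownian motion in a moving tube are classical; see Novikov \cite{Novikov}. Here we must also account for the cost of leaving the tube, and we do so with a subsolution.

\begin{lemma}\label{lem_tube}
Let $T\ge1$, $t\in(0,1)$ and $m\ge1$. Let $g:[t,1]\to[0,\infty)$ be Lipschitz, with $g(u)\le mu^{-\alpha-1}$ and $|g'(u)|\le mu^{-\alpha-2}$ a.e. If
\[
G(u)\le\exp\Big(-\frac12\int_u^1g^2-20\,mu^{-\alpha}\Big),\qquad t\le u\le1,
\]
then $\beta(t)\ge\int_t^1g-1$.
\end{lemma}

\begin{proof}
Put $k(u)\coloneqq mu^{-\alpha}\ge1$ and $\psi(u)\coloneqq\int_u^1g$, and define
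\[
\Lambda(u)\coloneqq\exp\Big(-\frac12\int_u^1g^2-11k(u)\Big),\qquad h\coloneqq e^{-8k}\Lambda .
\]
Since $\psi\le k\le e^k$ and $mu^{-\alpha-1}\le k^2$, we have
\begin{equation}\label{h_props}
G\psi\le h,\qquad h'=\big(\tfrac12g^2+19\alpha mu^{-\alpha-1}\big)h\le47k^4e^{-8k}\Lambda\le\Lambda .
\end{equation}
Write $z\coloneqq\psi(u)-y$ and $\varphi(\zeta)\coloneqq\sin^2(\pi\zeta)$. On the tube $\{t\le u\le1,\ 0\le z\le u\}$, set
\[
w(u,y)\coloneqq\Lambda(u)\,e^{g(u)z}\,\varphi(z/u).
\]
Using $\psi'=-g$, we compute
\[
w_u+\tfrac12w_{yy}=\Lambda e^{gz}\Big[\Big(\frac{\Lambda'}{\Lambda}-\frac{g^2}2+g'z\Big)\varphi+\frac{\frac12\varphi''-z\varphi'}{u^2}\Big].
\]
The coefficient of $\varphi$ is at least $(11\alpha-1)mu^{-\alpha-1}\ge25/u^2$. Moreover, $\frac12\varphi''=\pi^2(1-2\varphi)$ and $|z\varphi'|\le2\pi\sqrt\varphi\le\pi^2/2+2\varphi$. Since $2\pi^2+2<25$, the bracket is at least $\pi^2/2$. By \eqref{h_props}, $w_u+\frac12w_{yy}\ge h'$ in the tube, for almost every $u$.

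Let $Y$ be a Brownian motion with $Y_t=y\coloneqq\psi(t)-t/2$. Let $\rho$ be the first time at which it reaches a side of the tube, capped at $1$. By It\^o's formula, $w(u,Y_u)-h(u)$ is a bounded submartingale up to $\rho$. On the sides of the tube, $w=0$. At $u=1$ we have $z=Y_1^-$ and $w\le e^{-10m}\pi z\le z$. Thus $w(\rho,Y_\rho)\le Y_\rho^-$. Also, $G(\rho)Y_\rho^+\le G(\rho)\psi(\rho)\le h(\rho)$. By \eqref{def_Z},
\[
Z(t,y)\ge\ex\big[w(\rho,Y_\rho)-h(\rho)\big]\ge w(t,y)-h(t)\ge\Lambda(t)-h(t)>0 .
\]
Hence $\beta(t)\ge y\ge\psi(t)-1$.
\end{proof}

\begin{lemma}\label{lem_lower}
For each $\eta\in(0,1/2]$ there is an $L_0=L_0(\eta,n)$ with the following property. If $T\ge1$, $L\ge L_0$ and $x_i\le-L$ for all $i$, then
\begin{equation}\label{lower}
\beta_i(u)+L\ge(1-\eta)\,L\,p(u)\qquad\text{for all }i
\end{equation}
at every $u\in(0,1]$.
\end{lemma}

\begin{proof}
\underline{Step 1: Descent speeds.} For $u\in[t_c,1)$, put $\gamma(u)\coloneqq(p(u)-1)/(1-u)$. By \eqref{def_p},
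\[
(1-u)\gamma(u)^2=p(u)^2/u .
\]
Writing $u=\cos^2\vartheta$ with $0<\vartheta\le\pi/8$, we find $2/\gamma(u)=\sqrt2\sin(2\vartheta+\pi/4)-1$. So $\gamma$ is increasing, with $\gamma(t_c)=2\alpha$.

For $t\in(0,1)$, define $g_t$ on $[t,1]$ by $g_t\coloneqq g_*$ if $t\le t_c$, and $g_t\equiv\gamma(t)$ if $t>t_c$. Then
\begin{equation}\label{g_t}
g_t\ge2\alpha,\qquad\int_t^1g_t=p(t)-1,\qquad\int_u^1g_t^2\le\frac{p(u)^2}{u}\quad(t\le u\le1).
\end{equation}
For $u\ge t_c$, the last inequality follows from the monotonicity of $\gamma$. For $u\le t_c$ it is an equality, because it is one at $t_c$ and $(p^2/u)'=-(2\alpha+1)p^2/u^2=-g_*^2$.

\underline{Step 2: Backward induction.} Put $\lambda\coloneqq(1-\eta)L$. Let $t$ be the infimum of the times $s$ such that \eqref{lower} holds on $[s,1]$. Since $\beta_i\ge0$ and $p(1)=1$, we have $t\le1-\delta$ for some $\delta=\delta(\eta)>0$.

Suppose that $t>0$. As $\beta_i$ is non-increasing and $p$ is continuous, \eqref{lower} holds on all of $[t,1]$. By \eqref{sandwich} and \eqref{FG},
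\begin{equation}\label{G_small}
G_i(u)\le n\exp\Big(-\frac{\lambda^2p(u)^2}{2u}\Big),\qquad t\le u\le1 .
\end{equation}
Take $g\coloneqq\lambda g_t-\eta L/2\ge0$. Below, $C$ and $\kappa$ denote positive constants that depend only on $\eta$. Because $t\le1-\delta$, the function $g$ obeys the two bounds of Lemma \ref{lem_tube} with $m=CL$. Since $g^2\le\lambda g_t\,g$,
\[
\frac{\lambda^2p(u)^2}{u}-\int_u^1g^2\ \ge\ \lambda^2\Big(\frac{p(u)^2}{u}-\int_u^1g_t^2\Big)+\frac{\lambda\eta L}{2}\int_u^1g_t\ \ge\ \kappa L^2u^{-\alpha}.
\]
To check the last inequality, note that both terms are non-negative by \eqref{g_t}. For $u\le t_c$, we use $\int_u^1g_t=p(u)-1\ge p(u)/3$. For $u\ge t_c$, we have $g_t\le C$ on $[u,1]$, so that
\[
\Big(\frac{p(u)^2}{u}-\int_u^1g_t^2\Big)+C\int_u^1g_t\ge\frac{p(u)^2}{u}\ge1 .
\]

For large $L$ we have $\kappa L^2/2\ge20m+\log n$. Then \eqref{G_small} implies the hypothesis of Lemma \ref{lem_tube} for every player, and we obtain
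\[
\beta_i(t)+L\ge\lambda(p(t)-1)-\frac{\eta L}2-1+L=\lambda p(t)+\frac{\eta L}{2}-1>\lambda p(t),
\]
provided also that $L>2/\eta$. By the monotonicity of $\beta_i$ and the continuity of $p$, the inequality \eqref{lower} persists on an interval to the left of $t$. This contradicts the definition of $t$.
\end{proof}

\section{Future research}\label{sec_future}

We mention three questions that our results leave open.

The first concerns finer asymptotics. Theorem \ref{main} determines $\log F_i$ to leading order, and it describes the lowest stopping position up to time $t$ rather than a stopping boundary at time $t$. We have not shown that equilibrium boundaries are continuous or monotone, and we know $K$ only in the limit of Part IV.

The second concerns other starting positions and rewards. If all $x_i$ are non-negative, immediate stopping by everyone is an equilibrium, so Part III cannot hold for all equilibria. It would be interesting to know when other equilibria exist in that case. One may also ask whether other martingale rewards, such as $e^{W_t-t/2}$ minus a strike, lead to the same exponents.

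The third concerns large populations. Our estimates are for fixed $n$. If $\log n$ grows in proportion to $L^2$, the factor $n$ in \eqref{FG} enters at leading order. The profile $p$ should then change, although the heuristic of Section \ref{sec_main} suggests that the exponent $1+\sqrt2$ will not.

\end{document}
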